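# The Minimax Privacy Cost of Policy Optimization with Smooth Policy Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many users a differentially private learner needs in order to find an $\alpha$-optimal policy inside a prescribed smooth policy class. Suppose the class has $d$ parameters, the update directions form a set of log-cardinality $H\le d$, and a base policy has coverage coefficient $C$. He and Zhou (2025) proved that private natural policy gradient succeeds with $\widetilde O(CH(1+1/\epsilon)/\alpha^4)$ users. We reduce this to
$$\widetilde O\left(\frac{CH}{\alpha^2}+\frac1\epsilon\min\Big\{\frac{\sqrt{dH}}{\alpha},\frac{H}{\alpha^2}\Big\}\right).$$
We prove that the privacy term is optimal for pure differential privacy, up to logarithms, even when rewards are deterministic and known. With noisy rewards the whole bound is optimal when $C$ is constant or $d\ge CH$. Our algorithm selects a teacher policy and then finds a stationary point of a distillation loss. It is not computationally efficient, but the same reduction gives an efficient method that replaces about $\alpha^{-2}$ private regression calls by one.

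## 1 Introduction

Policy optimization (PO) trains a fixed architecture, such as a neural network, by interacting with users. When the users are patients or the authors of prompts, the trained parameters should reveal little about any one of them.

He and Zhou (2025) formalized this requirement with differential privacy (DP). Their master theorem analyzes private natural policy gradient (DP-NPG) for general smooth policies. It runs about $\alpha^{-2}$ iterations, each of which solves a private regression problem on fresh users. The resulting sample complexity is of order $\alpha^{-4}(1+1/\epsilon)$, and no lower bound accompanies it.

**Contribution.** We determine the cost of pure DP in this setting, up to logarithmic factors.

- *A stronger master theorem.* Theorem 1 gives the bound in the abstract. It saves a factor $\alpha^{-2}$ in every dimension and removes $C$ from the privacy term. When the update directions fill a ball, the bound is $\widetilde O(Cd/\alpha^2+d/(\alpha\epsilon))$.
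- *Matching lower bounds.* Theorem 2 shows that both branches of the privacy term are necessary. Privacy is therefore a lower-order cost for fixed $d$, but it multiplies the sample complexity by $1/\epsilon$ when $d\ge H/\alpha^2$ and $C$ is constant.
- *One regression call.* Corollary 3 uses their regression oracle once and places no bound on the norm of its output. They had asked whether such a bound can be avoided.

**Related work.** To our knowledge, the bound of He and Zhou is the best available for a prescribed smooth class. Later and parallel results are faster in $\alpha$, but they assume realizable rewards and build policies directly from reward estimates.

Attias et al. (2026) prove a pure-DP regret bound for a finite reward class $\mathcal F$ and action set $\mathcal Y$. It corresponds to $\widetilde O(|\mathcal Y|\log|\mathcal F|\,(1+1/\epsilon)/\alpha^2)$ users. For linear rewards and approximate joint DP, the regret bound of Chen et al. (2025) corresponds to $\widetilde O(d^4/\alpha^2+d^{5/2}/(\alpha\epsilon))$ users. On log-linear classes with uniform exploration we obtain $\widetilde O(|\mathcal Y|d/\alpha^2+d/(\alpha\epsilon))$, which improves both privacy terms. Unlike ours, those methods also control regret and are efficient or oracle-efficient.

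Luu (2026) showed that hiding a user's random action amplifies the privacy of selecting an arm. We use this idea to select policies. Appendix A credits the other tools.

## 2 Preliminaries

**Policy optimization.** A context $x\sim\rho$ arrives and the learner picks an action $y$ from a finite set $\mathcal Y$ with $|\mathcal Y|\ge2$. The reward lies in $[0,1]$ and has mean $r(x,y)$. This includes the deterministic rewards of He and Zhou, after rescaling.

Write $\mathbb E_\pi$ for expectation over $x\sim\rho$ and $y\sim\pi(\cdot|x)$, and let $J(\pi)=\mathbb E_\pi[r]$. For a class $\{\pi_\theta:\theta\in\mathbb R^d\}$, the score and the advantage are
$$\psi_\theta(x,y)=\nabla_\theta\log\pi_\theta(y|x),\qquad A^\theta(x,y)=r(x,y)-\sum_{y'}\pi_\theta(y'|x)\,r(x,y').$$
For every policy $\pi$ we have $J(\pi)-J(\pi_\theta)=\mathbb E_\pi[A^\theta]$.

**Coverage.** The learner is given a base policy $\mu$ and a number $C\ge1$. A policy $\pi$ is *covered* if $\pi(y|x)\le C\mu(y|x)$ for all $x,y$. Let $\|f\|_\mu^2=\mathbb E_\mu[f^2]$. For covered $\pi$,
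$$|\mathbb E_\pi f|\le\sqrt{\mathbb E_\pi f^2}\le\sqrt C\,\|f\|_\mu. \tag{1}$$

**Regularity.** Let $\mathcal W\subset\mathbb R^d$ be a set of update directions. Unless stated otherwise it is finite, and $H=\log(1+|\mathcal W|)$.

**Assumption 1 (Smoothness and boundedness).** The policy $\pi_0$ is uniform. For all $x,y$, the map $\theta\mapsto\log\pi_\theta(y|x)$ is $\beta$-smooth and $\|\psi_\theta(x,y)\|\le G$. Every $w\in\mathcal W$ has $\|w\|\le W$.

**Assumption 2 (Compatible approximation on a set $\Theta_0$).** For each $\theta\in\Theta_0$, some $w\in\mathcal W$ satisfies $\|A^\theta-w^\top\psi_\theta\|_\mu^2\le\alpha_{\mathsf{approx}}$.

He and Zhou assume the bound $G$ for policy gradient. For DP-NPG they need only that $w^\top\psi_\theta$ is bounded, and Remark 2 covers that case.

**Private natural policy gradient.** DP-NPG starts at $0$ and runs $T$ iterations of $\theta\leftarrow\theta+\eta w$, where
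$$\eta=\sqrt{2\log|\mathcal Y|/(T\beta W^2)}.$$
Each $w\in\mathcal W$ comes from private regression on $N/T$ fresh users. With the exponential mechanism as the regression oracle, their master theorem bounds the average gap to a covered policy by a quantity of order
$$\sqrt{C\alpha_{\mathsf{approx}}}+\sqrt{\frac{\beta W^2\log|\mathcal Y|}{T}}+\sqrt{\frac{C\,T\,H\,(1+1/\epsilon)}{N}}. \tag{2}$$

We keep the same $\eta$. Let $|v|$ be the least $l\ge0$ such that $v=\eta(w_1+\dots+w_l)$ with all $w_i\in\mathcal W$. Put $\mathcal S_k=\{v:|v|\le k\}$ and $\mathcal S_\infty=\bigcup_k\mathcal S_k$. Note that $|v+v'|\le|v|+|v'|$.

The exponential mechanism gives every direction positive probability. So requiring compatibility almost surely along DP-NPG is exactly Assumption 2 on $\mathcal S_{T-1}$.

**Sample complexity.** We count the total number $N$ of users. The notation $\widetilde O$ hides polylogarithmic factors.

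## 3 Differential Privacy in Policy Optimization

A user is a pair $(x,R)$ with $R\in[0,1]^{\mathcal Y}$. The learner sees $x$ and may read $R(y)$ for at most two actions of its choice. For utility, users are i.i.d. with $x\sim\rho$ and $\mathbb E[R(y)\mid x]=r(x,y)$. For privacy they are arbitrary.

**Definition 1 (He and Zhou, 2025).** An algorithm $\mathcal M$ that interacts with $N$ users and outputs a policy is $(\epsilon,\delta)$-DP if
$$\mathbb P[\mathcal M(\mathcal D)\in E]\le e^\epsilon\,\mathbb P[\mathcal M(\mathcal D')\in E]+\delta$$
for all events $E$ and all user sequences $\mathcal D,\mathcal D'$ that differ in one user. We write $\epsilon$-DP when $\delta=0$.

**Remark 1.** The probability includes the algorithm's random actions, which are not part of the output. We use this to remove $C$ from the privacy cost.

## 4 A Meta Algorithm for Private PO

Our method first learns a covered *teacher* $q$, which need not belong to the policy class. It then fits the class to the teacher using
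$$\ell_q(\theta;x)=-\sum_y q(y|x)\log\pi_\theta(y|x),\qquad L_q(\theta)=\mathbb E_{x\sim\rho}\,\ell_q(\theta;x).$$
By Assumption 1, $\ell_q(\cdot;x)$ is nonnegative, $G$-Lipschitz and $\beta$-smooth, and $\ell_q(0;x)=\log|\mathcal Y|$.

> **Algorithm 1: A meta algorithm**
> 1. On a first group of users, call `PrivTeach` to obtain a covered policy $q$.
> 2. On the contexts of the remaining users, call `PrivFit` with loss $\ell_q$ to obtain $\hat\theta$.
> 3. Output $\pi_{\hat\theta}$.

**Proposition 1.** If `PrivTeach` is $(\epsilon,\delta)$-DP, and `PrivFit` is $(\epsilon,\delta)$-DP for each fixed $q$, then Algorithm 1 is $(\epsilon,\delta)$-DP.

This is adaptive parallel composition, since the two groups are disjoint.

Given $f:\mathcal X\times\mathcal Y\to\mathbb R$, define $q_f(\cdot|x)$ as follows. Visit the actions in decreasing order of $f(x,\cdot)$, with ties broken by a fixed rule. Give each action mass up to $C\mu(y|x)$ until the total is one. Then $q_f$ maximizes $\mathbb E_qf$ over covered policies $q$.

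The loss $L_q$ may be nonconvex, and the class may not contain $q$. The next result shows that approximate stationarity is nevertheless enough. Define
$$g_q(\theta)=\sup_{w\in\mathcal W}\,\big(-w^\top\nabla L_q(\theta)\big).$$

**Proposition 2 (Reduction).** Let $\pi^*$ and $q$ be covered.

(a) For every $f$, $\;J(\pi^*)-J(q_f)\le2\sqrt C\,\|A^0-f\|_\mu$.

(b) If Assumption 2 holds at $\theta$, then $J(q)-J(\pi_\theta)\le g_q(\theta)+\sqrt{C\alpha_{\mathsf{approx}}}$.

## 5 Differentially Private Distillation

### 5.1 A Master Algorithm and Guarantee

Fix $\zeta\in(0,1)$ and $T=2^{m+1}$, where $m\ge1$ is an integer and $N\ge m+1$. Split the users into $m+1$ batches of size $n=\lfloor N/(m+1)\rfloor$. Set
$$D=\min\{d,TH\},\qquad I=\lceil\log_2(n+1)\rceil,\qquad \xi=\frac{\zeta}{3+2mI},\qquad \bar H=H+\log\frac2\xi.$$

The teacher is chosen among the policies $q_w:=q_{w^\top\psi_0}$ for $w\in\mathcal W$.

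> **Algorithm 2: `PrivTeach`**
> 1. For each user $i$ of the first batch, draw $y_i\sim\mu(\cdot|x_i)$ and set $Z_i(w)=R_i(y_i)\,q_w(y_i|x_i)/\mu(y_i|x_i)$.
> 2. Let $\lambda=\min\{\epsilon/2,\sqrt{\bar H/(Cn)}\}$.
> 3. Draw $\hat w\in\mathcal W$ with probability proportional to $U(w)=\prod_{i=1}^n(1+\lambda Z_i(w))$, and output $q_{\hat w}$.

**Lemma 1.** Algorithm 2 is $\epsilon$-DP. With probability at least $1-3\xi$,
$$\max_{w\in\mathcal W}J(q_w)-J(q_{\hat w})\le4\sqrt{C\bar H/n}+6\bar H/(n\epsilon).$$

For the fitting step we use a subroutine `PrivMin`, described in Appendix C.2. It minimizes a penalized loss over all moves of at most $k$ steps. Its error is governed by
$$\omega=26I\sqrt{\frac{\bar H}{n}}+\frac{16I}{n\epsilon}\Big(I\sqrt{2IHD}+\bar H\Big).$$

**Lemma 2.** Fix $q$, $\theta$, $c\ge0$ and $1\le k\le T$, and let $F(v)=L_q(\theta+v)+c|v|$. The subroutine `PrivMin`$(\theta,k,c)$ uses $n$ contexts and is $\epsilon$-DP. With probability at least $1-2I\xi$, it returns $\hat v\in\mathcal S_k$ with
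$$F(\hat v)\le\min_{v\in\mathcal S_k}F(v)+\eta k\,GW\omega.$$

We call this subroutine $m$ times. Each call halves the number of steps allowed and raises the penalty per step. The error in Lemma 2 is proportional to $k$, so the same batch size serves at every stage.

> **Algorithm 3: `PrivFit`**
> 1. Set $\gamma=\max\{\sqrt{2\beta W^2\log|\mathcal Y|/T},\,2GW\omega\}$, $\theta_0=0$ and $k_j=2^{m-j}$.
> 2. For $j=1,\dots,m$, use a fresh batch to compute $v_j=$ `PrivMin`$(\theta_{j-1},k_{j-1},j\eta\gamma)$, and set $\theta_j=\theta_{j-1}+v_j$.
> 3. Output $\hat\theta=\theta_m$.

**Lemma 3.** Algorithm 3 is $\epsilon$-DP and $\hat\theta\in\mathcal S_{T-1}$. With probability at least $1-2mI\xi$, $\;g_q(\hat\theta)\le(m+2)\gamma$.

We write DP-Distill for Algorithm 1 with these two oracles.

**Theorem 1 (Master theorem).** Let Assumption 1 hold, let Assumption 2 hold on $\mathcal S_{T-1}$, and put $B=\max\{1,GW\}$. DP-Distill is $\epsilon$-DP. With probability at least $1-\zeta$, every covered $\pi^*$ satisfies
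$$J(\pi^*)-J(\pi_{\hat\theta})\le3\sqrt{C\alpha_{\mathsf{approx}}}+\widetilde O\left(\sqrt{\frac{\beta W^2\log|\mathcal Y|}{T}}+\sqrt{\frac{(C+B^2)H}{N}}+\frac{B\,(H+\sqrt{HD})}{N\epsilon}\right).$$
Here $\widetilde O$ hides only powers of $\log(NT/\zeta)$.

Compared with (2), the statistical term has lost its factor $\sqrt T$. The privacy term decays as $1/N$ instead of $1/\sqrt N$, and it does not involve $C$. The guarantee concerns a single policy rather than an average of iterates.

**Remark 2 (Without the bound $G$).** Suppose we know only that $|w^\top\psi_\theta(x,y)|\le B$ for all $w\in\mathcal W$ and all $\theta,x,y$, where $B\ge1$. A variant of DP-Distill then satisfies Theorem 1 with the last two terms replaced by
$$\sqrt{(CH+B^2D)/N}+B(H+D)/(N\epsilon).$$
Since $D\le\min\{d,TH\}$, this still improves (2) for constant $B$, up to logarithms. The proof is in Appendix C.4.

### 5.2 Applications

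Taking $T=\widetilde O(1+\beta W^2\log|\mathcal Y|/\alpha^2)$ gives the following bound.

**Corollary 1 (General function class).** Under the assumptions of Theorem 1 with $H\le d$, the gap is at most $\alpha+3\sqrt{C\alpha_{\mathsf{approx}}}$ with probability at least $1-\zeta$, using
$$N=\widetilde O\left(\frac{(C+B^2)H}{\alpha^2}+\frac{B}{\alpha\epsilon}\min\Big\{\sqrt{dH},\;H\Big(1+\frac{\sqrt{\beta W^2\log|\mathcal Y|}}{\alpha}\Big)\Big\}\right).$$

**Corollary 2 (Arbitrary bounded directions).** Let $\mathcal W$ be any subset of the ball of radius $W$, possibly infinite, and let Assumptions 1 and 2 hold with $\Theta_0=\mathbb R^d$. The same gap is achieved under $\epsilon$-DP with
$$N=\widetilde O\left(\frac{(C+B^2)\,d}{\alpha^2}+\frac{Bd}{\alpha\epsilon}\right).$$

**Efficient oracles.** Proposition 2 also accepts the regression oracles of He and Zhou. In the next statement $G,\beta,W$ are constants, and $\widetilde O$ also hides powers of $\log|\mathcal Y|$ and $\log(1/\delta)$.

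**Corollary 3 (One regression call).** Adopt the assumptions of Corollary 2, and let $\epsilon,\delta,\alpha\in(0,1)$. Suppose an $(\epsilon,\delta)$-DP oracle uses $n_{\mathsf{LS}}$ users and, with probability at least $1-\zeta$, returns a vector $\hat w$ of any norm with $\|A^0-\hat w^\top\psi_0\|_\mu\le\mathsf{err}$.

Then an $(\epsilon,\delta)$-DP instance of Algorithm 1 has gap at most $\alpha+2\sqrt C\,\mathsf{err}+\sqrt{C\alpha_{\mathsf{approx}}}$ with probability at least $1-2\zeta$, using
$$N=n_{\mathsf{LS}}+\widetilde O\big(\alpha^{-3}+\sqrt d/(\alpha^2\epsilon)\big).$$
Besides the oracle call, it needs time polynomial in $N,d,|\mathcal Y|$, given access to $\mu$ and the scores.

With the same oracle, DP-NPG uses about $n_{\mathsf{LS}}/\alpha^2$ users, multiplied by the squared norm of the oracle's outputs.

## 6 Lower Bounds

The bounds below concern the expected gap to the optimal policy. They therefore also apply to guarantees for a random iterate.

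**Theorem 2 (Privacy cost).** Let $k,b$ be positive integers with $d=kb\ge23$. Let $W,\alpha,\kappa>0$ satisfy $W^2/4\le k\le W^2/(144\alpha^2)$. There are a two-action policy class, a set $\mathcal W$, a fixed deterministic reward, and a family of context distributions such that:

- Assumption 1 holds with $\beta,G\le2$, and $|\mathcal W|\le k\,2^b\lceil W/\kappa\rceil$.
- For uniform $\mu$, every policy is covered with $C=2$, and Assumption 2 holds on $\mathbb R^d$ with $\sqrt{\alpha_{\mathsf{approx}}}\le3\kappa/2$.
- Any $\epsilon$-DP algorithm that outputs a policy in the class, with expected gap at most $\alpha$ on the whole family, needs
$$N\ge\frac{W\sqrt{db}}{768\,\alpha\epsilon}.$$

**Remark 3.** The reward here is known, and always playing action $1$ is optimal. The entire cost comes from expressing a good policy in the prescribed class. Taking $k=W=1$ gives $N=\Omega(d/(\alpha\epsilon))$ with constant $W$. So general smooth classes admit no pure-DP bound in terms of $\beta,G,W,C$ alone.

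The second bound is a standard tabular construction, which we include to check that it meets our assumptions.

**Theorem 3 (Statistical cost).** Let $S\ge1$ and $K\ge2$ be integers, and let $\alpha\le1/32$. There is a family of instances with Bernoulli rewards that satisfies Assumptions 1 and 2 on $\mathbb R^d$ with
$$d=SK,\quad C=K,\quad|\mathcal W|=K^S,\quad W=8\alpha\sqrt S,\quad\beta,G\le2,\quad\alpha_{\mathsf{approx}}=0.$$
For $\epsilon\le1$, any $(\epsilon,\delta)$-DP algorithm with expected gap at most $\alpha$ on this family needs
$$N=\Omega\Big(\frac{SK}{\alpha^2}+\frac{S}{\alpha(\epsilon+\delta)}\Big),$$
even if it may output any policy.

Now consider all problems that satisfy Assumptions 1 and 2 on $\mathbb R^d$ with $\beta,G\le2$, $W\le1$, $\log(1+|\mathcal W|)\le H$, and at most $K_0\ge C$ actions. Let $N^*$ be the minimax number of users with which an $\epsilon$-DP algorithm can output a policy in the class whose expected gap to every covered policy is at most $\alpha+3\sqrt{C\alpha_{\mathsf{approx}}}$.

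**Corollary 4 (Minimax rate).** There are universal constants $c_1,c_2>0$ with the following property. Let $C\ge2$, $\epsilon\le1$, $\alpha\le1/32$ and $c_1\log(C/\alpha)\le H\le\min\{d,c_2/\alpha^2\}$. Put
$$P=\frac1\epsilon\min\Big\{\frac{\sqrt{dH}}{\alpha},\frac H{\alpha^2}\Big\}.$$
Then, up to logarithmic factors (including $\log K_0$),
$$\frac{\min\{d,CH\}}{\alpha^2}+P\;\lesssim\;N^*\;\lesssim\;\frac{CH}{\alpha^2}+P.$$

The two sides match when $C$ is constant or $d\ge CH$. For constant $C$ and $B$, and $\alpha=O(d^{-1/2})$, Theorem 3 with $K=2$ also shows that Corollary 2 is optimal under approximate DP with $\delta\le\epsilon$.

## 7 Conclusion

Under compatible function approximation, private PO reduces to selecting one teacher and finding one stationary point. This gives the optimal pure-DP cost for smooth policy classes. The cost depends on the geometric mean of the entropy of the update directions and an effective dimension, and it does not depend on coverage. Attaining it in polynomial time remains open.

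## Appendix A Additional Related Work

**Policy optimization.** The smoothness and compatibility framework is due to Agarwal et al. (2021). Fitting a student to a teacher is policy distillation (Rusu et al., 2015). Proposition 2(b) is a local form of the feature-matching argument of Abbeel and Ng (2004). The weights in Algorithm 2 are those of logarithmic smoothing (Sakhi et al., 2024), and their privacy analysis adapts Lemma 5 of Luu (2026). He and Zhou (2026) study private regret in sequential problems with general function approximation, which we do not address.

**Private optimization.** Lemma 3 is a discrete, iterated use of the variational principle of Ekeland (1974). It resembles recursive regularization for convex losses (Allen-Zhu, 2018), which Arora et al. (2023) made private. Lowy et al. (2024) use the exponential mechanism as a warm start for nonconvex stationarity. Lemma 2 is a technical tool that we do not claim as a separate contribution. It combines iterated exponential mechanisms (see Ganesh et al., 2022), chaining (see Błasiok et al., 2019), and Maurey's covering bound (Pisier, 1981).

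**Lower bounds.** Theorem 2 applies the packing method (Hardt and Talwar, 2010) to a new policy class. Beimel et al. (2014) showed that restricting the output class can make private classification harder. Theorem 3 follows Auer et al. (2002) and the coupling method of Acharya et al. (2021).

## Appendix B Proof of Proposition 2

For (a), we have $\mathbb E_{\pi^*}f\le\mathbb E_{q_f}f$ because $\pi^*$ is covered. Hence
$$J(\pi^*)-J(q_f)=\mathbb E_{\pi^*}A^0-\mathbb E_{q_f}A^0\le\mathbb E_{\pi^*}[A^0-f]+\mathbb E_{q_f}[f-A^0].$$
Apply (1) to both terms.

For (b), take $w$ from Assumption 2. Since $\nabla L_q(\theta)=-\mathbb E_q\psi_\theta$,
$$J(q)-J(\pi_\theta)=\mathbb E_qA^\theta=-w^\top\nabla L_q(\theta)+\mathbb E_q[A^\theta-w^\top\psi_\theta].$$
The first term is at most $g_q(\theta)$. The second is at most $\sqrt{C\alpha_{\mathsf{approx}}}$ by (1). ∎

## Appendix C Proofs for Section 5

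### C.1 Proof of Lemma 1

**Privacy.** Fix a user $i$ and condition on the actions of all other users. Their law does not depend on user $i$. Let $p(w)\propto\prod_{l\ne i}(1+\lambda Z_l(w))$ be normalized to sum to one, and let $\bar Z=\sum_wp(w)Z_i(w)$. Then
$$\mathbb P[\hat w=w]=p(w)\;\mathbb E_{y_i}\left[\frac{1+\lambda Z_i(w)}{1+\lambda\bar Z}\right].$$
Whatever the record of user $i$ is, $Z_i(w)\ge0$ and
$$\mathbb E_{y_i}Z_i(w)=\sum_yq_w(y|x_i)R_i(y)\le1.$$
Dropping the denominator shows that the expectation in the first display is at most $1+\lambda$. Replacing the numerator by $1$ and using Jensen's inequality shows that it is at least $1/(1+\lambda)$. So changing user $i$ changes the probability by a factor of at most $(1+\lambda)^2\le e^\epsilon$. Averaging over the other actions preserves this bound.

**Utility.** Write $J_w=J(q_w)$, and let $w_0$ maximize $J_w$. For each $w$, the $Z_i(w)$ are i.i.d. in $[0,C]$ with mean $J_w\le1$, so $\mathbb EZ_i(w)^2\le C$. Using $1/(1+z)\le1-z+z^2$ for $z\ge0$,
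$$\mathbb E\,U(w)\le e^{n\lambda J_w},\qquad\mathbb E\,U(w_0)^{-1}\le e^{-n\lambda J_{w_0}+n\lambda^2C}.$$
Each of the following fails with probability at most $\xi$:

1. $U(w)\le(|\mathcal W|/\xi)\,e^{n\lambda J_w}$ for all $w$.
2. $U(w_0)\ge\xi\,e^{n\lambda J_{w_0}-n\lambda^2C}$.
3. $U(\hat w)\ge\xi\,U(w_0)/|\mathcal W|$.

The first two follow from Markov's inequality, and the third from the sampling rule. Together they give
$$J_{w_0}-J_{\hat w}\le\lambda C+\frac{3\bar H}{n\lambda}.$$
Substituting the value of $\lambda$ proves the lemma. ∎

### C.2 The subroutine `PrivMin` and proof of Lemma 2

We use the standard guarantee for the exponential mechanism (McSherry and Talwar, 2007). Suppose $M$ candidates have scores of sensitivity $\Delta$, and one is drawn with probability proportional to $\exp(-\epsilon_0\cdot\text{score}/(2\Delta))$. This is $\epsilon_0$-DP. With probability at least $1-\xi$, the chosen score exceeds the minimum by at most $(2\Delta/\epsilon_0)\log(M/\xi)$.

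**Covers.** Let $\Gamma=\eta kW$, so that $\mathcal S_k$ lies in the ball of radius $\Gamma$. For $1\le i\le I$, let $E_i$ be the logarithm of the least number of balls of radius $2^{-i}\Gamma$ that cover $\mathcal S_k$. We bound $E_i$ in three ways.

- Counting points gives $E_i\le kH\le TH$.
- The volume bound gives $E_i\le d\log(1+2^{i+1})\le2di$.
- Each $v\in\mathcal S_k$ is the mean of a distribution on $\eta k(\mathcal W\cup\{0\})$. The average of $4^i$ independent draws has expected squared distance at most $\Gamma^2/4^i$ from $v$. There are at most $e^{4^iH}$ possible averages, so $E_i\le4^iH$.

Consequently
$$E_i\le\min\{4^iH,\,2ID\},\qquad\text{and hence}\qquad2^{-i}E_i\le\sqrt{2IHD}. \tag{3}$$

Let $\mathcal P_0=\{\mathcal S_k\}$. Form $\mathcal P_i$ by splitting each cell of $\mathcal P_{i-1}$ according to the first ball of the $i$th cover that contains each point. Then:

- cells of $\mathcal P_i$ have diameter at most $2^{1-i}\Gamma$;
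- each cell of $\mathcal P_{i-1}$ has at most $e^{E_i}$ children;
- $\log|\mathcal P_i|\le\sum_{l\le i}4^lH\le2\cdot4^iH$.

In each cell $Q$, fix an anchor $a(Q)$ that minimizes $|v|$. The anchor of the root is $0$. None of these objects depends on the batch.

**The subroutine.** Let $\hat L$ be the average of $\ell_q$ over the batch. Define
$$\hat F(v)=\hat L(\theta+v)+c|v|,\qquad s(Q)=\min_{v\in Q}\hat F(v),\qquad\Delta_i=2^{3-i}G\Gamma/n.$$
Start at $Q_0=\mathcal S_k$. For $i=1,\dots,I$, draw a child $Q_i$ of $Q_{i-1}$ with probability proportional to $\exp(-\epsilon\,s(Q_i)/(2I\Delta_i))$. Return $\hat v=a(Q_I)$.

**Privacy.** Let $a=a(Q_{i-1})$. Subtracting $\hat L(\theta+a)$ from all scores at level $i$ does not change the sampling distribution. For $v\in Q_{i-1}$ and every context $x$,
$$|\ell_q(\theta+v;x)-\ell_q(\theta+a;x)|\le2^{2-i}G\Gamma. \tag{4}$$
The shifted scores therefore have sensitivity at most $\Delta_i$. Each level is $(\epsilon/I)$-DP, and composition gives $\epsilon$-DP.

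**Empirical error.** The smallest score among the children of $Q_{i-1}$ equals $s(Q_{i-1})$. So with probability at least $1-I\xi$, by (3),
$$s(Q_I)-s(Q_0)\le\sum_{i=1}^I\frac{2I\Delta_i}{\epsilon}\Big(E_i+\log\frac1\xi\Big)\le\frac{16IG\Gamma}{n\epsilon}\Big(I\sqrt{2IHD}+\bar H\Big).$$
The anchor minimizes the penalty on $Q_I$, and $Q_I$ has diameter at most $2\Gamma/n$. Hence $\hat F(\hat v)\le s(Q_I)+2G\Gamma/n$.

**Population error.** Let $X(v)=\hat F(v)-F(v)$. Consider a cell $Q\in\mathcal P_i$ with parent $Q'$. By (4), $X(a(Q))-X(a(Q'))$ is a centered average of $n$ i.i.d. variables whose range has length at most $2^{3-i}G\Gamma$.

Apply Hoeffding's inequality with a union bound over cells and levels. With probability at least $1-I\xi$, all these increments satisfy
$$|X(a(Q))-X(a(Q'))|\le2^{3-i}G\Gamma\sqrt{\frac{\log(2|\mathcal P_i|/\xi)}{2n}}\le8G\Gamma\sqrt{\frac{\bar H}n}.$$
The function $X$ is $2G$-Lipschitz. Summing along the cells that contain $v$ gives
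$$|X(v)-X(0)|\le8IG\Gamma\sqrt{\bar H/n}+4G\Gamma/n\qquad\text{for all }v\in\mathcal S_k.$$
Passing from $\hat F$ to $F$ costs at most twice this amount. Since $\bar H\ge1$, we have $10/n\le10I\sqrt{\bar H/n}$. The total excess is therefore at most $G\Gamma\omega$. ∎

### C.3 Proof of Lemma 3

The stages use disjoint batches, so the algorithm is $\epsilon$-DP. Also $|\hat\theta|\le\sum_{j=0}^{m-1}k_j=T-2$.

Write $L=L_q$. Apply Lemma 2 at each stage, conditionally on the past, and suppose that all $m$ calls succeed. We prove by induction on $j$ that
$$L(\theta_j+v)\ge L(\theta_j)-\eta\gamma\,\big(j|v|+k_j\big)\qquad\text{for all }v\in\mathcal S_\infty. \tag{5}$$

For $j=0$, we have $L\ge0$ and $L(0)=\log|\mathcal Y|$. The definitions of $\eta$ and $\gamma$ give $\eta\gamma k_0=\eta\gamma T/2\ge\log|\mathcal Y|$, so (5) holds.

Assume (5) for $j-1$, and let $F(v)=L(\theta_{j-1}+v)+j\eta\gamma|v|$. Then
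$$F(v)\ge F(0)+\eta\gamma\,(|v|-k_{j-1})\qquad\text{for all }v\in\mathcal S_\infty.$$
Any move with more than $k_{j-1}$ steps is thus worse than not moving. So the minimum of $F$ over $\mathcal S_{k_{j-1}}$ is its minimum over $\mathcal S_\infty$.

Since $\gamma\ge2GW\omega$, the error in Lemma 2 is at most $\eta\gamma k_{j-1}/2=\eta\gamma k_j$. Therefore
$$F(v_j+v)\ge F(v_j)-\eta\gamma k_j\qquad\text{for all }v\in\mathcal S_\infty.$$
Expanding $F$ and using $|v_j+v|\le|v_j|+|v|$ gives (5) for $j$.

Finally take $j=m$, where $k_m=1$, and $v=\eta w$ for any $w\in\mathcal W$. By (5) and smoothness,
$$-\eta\gamma(m+1)\le L(\hat\theta+\eta w)-L(\hat\theta)\le\eta\,w^\top\nabla L(\hat\theta)+\eta^2\beta W^2/2.$$
Since $\eta\beta W^2\le\gamma$, this gives $-w^\top\nabla L(\hat\theta)\le(m+2)\gamma$. ∎

### C.4 Proofs of Theorem 1 and Remark 2

Privacy follows from Proposition 1 and Lemmas 1 and 3. The utility events of those lemmas hold together with probability at least $1-(3+2mI)\xi=1-\zeta$.

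Assumption 2 at $\theta=0$ and Proposition 2(a) give
$$J(\pi^*)-\max_wJ(q_w)\le2\sqrt{C\alpha_{\mathsf{approx}}}.$$
Because $\hat\theta\in\mathcal S_{T-1}$, Proposition 2(b) applies at $\hat\theta$ with $q=q_{\hat w}$. Adding the bounds yields
$$J(\pi^*)-J(\pi_{\hat\theta})\le3\sqrt{C\alpha_{\mathsf{approx}}}+4\sqrt{\frac{C\bar H}{n}}+\frac{6\bar H}{n\epsilon}+(m+2)\gamma.$$
Substitute $\gamma$ and $\omega$, and use $n\ge N/(2m+2)$. This proves Theorem 1.

For Remark 2, build the covers in Appendix C.2 with the seminorm
$$\|v\|_*=\sup_{\theta,x,y}|v^\top\psi_\theta(x,y)|$$
on the span of $\mathcal W$. The loss is $1$-Lipschitz for this seminorm, and $\mathcal S_k$ has radius at most $\eta kB$.

The counting and volume bounds still hold, the latter after taking the quotient by the null space of the seminorm. They give $E_i\le2ID\le4^i(ID)$. Thus (3) holds with $ID$ in place of $H$. The rest of the proof is unchanged, with $B$ in place of $GW$ and with $ID$ in place of $H$ in the definition of $\omega$. ∎

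### C.5 Proofs of Corollaries 1–3

**Corollary 1.** Choose the smallest $T=2^{m+1}$ for which $(m+2)\sqrt{2\beta W^2\log|\mathcal Y|/T}\le\alpha/2$. If $H\le d$, then $H\le\sqrt{HD}=\min\{\sqrt{dH},H\sqrt T\}$. Solving for $N$ in Theorem 1 gives the claim. ∎

**Corollary 2.** Replace $\mathcal W$ by a maximal subset whose points are more than $\alpha/(6G\sqrt C)$ apart. This subset has $H=\widetilde O(d)$. The replacement raises $\sqrt{\alpha_{\mathsf{approx}}}$ by at most $\alpha/(6\sqrt C)$, which adds at most $\alpha/2$ to the gap. Apply Theorem 1 with target accuracy $\alpha/2$, using $D\le d$. ∎

**Corollary 3.** We use the guarantee of Tree-based Private Spider (Arora et al., 2023). Suppose each loss is $G$-Lipschitz and $\beta$-smooth on $\mathbb R^d$, and the population loss satisfies $L(0)-\inf L\le F_0$. Their algorithm is single-pass and $(\epsilon,\delta)$-DP. Given $n\ge\widetilde\Omega(1+\sqrt d/\epsilon)$ samples, with probability at least $1-\zeta$ it returns $\hat\theta$ with
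$$\|\nabla L(\hat\theta)\|\le\widetilde O\Big(\big(G+\beta F_0/G\big)\max\big\{n^{-1/3},\,(\sqrt d/(n\epsilon))^{1/2}\big\}\Big).$$
Take $q=q_{\hat w^\top\psi_0}$, and use their algorithm as `PrivFit` with $F_0=\log|\mathcal Y|$. Since $g_q(\hat\theta)\le W\|\nabla L_q(\hat\theta)\|$, Propositions 1 and 2 finish the proof. ∎

## Appendix D Proofs for Section 6

### D.1 Proof of Theorem 2

**Construction.** Let $\mathcal Y=\{0,1\}$ and $\mathcal X=\{\pm1\}^d\cup\{\perp\}$. Set $\pi_\theta(1|x)=1/(1+e^{-f_\theta(x)})$, where $f_\theta(\perp)=0$ and
$$f_\theta(s)=\frac{\langle s,\theta\rangle}{\sqrt d}-\frac12\Big(\sqrt{1+\|\theta\|^2}-1\Big)\qquad\text{for }s\in\{\pm1\}^d.$$
Put $\tau=W/(2\sqrt k)$ and $p=6\alpha/\tau$. The conditions on $k$ give $\tau\le1$ and $p\le1$.

The rewards are $r(\perp,y)=0$ and $r(s,y)=\tau y$. Instance $s$ has context $s$ with probability $p$ and context $\perp$ otherwise.

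Split the coordinates into $k$ blocks of size $b$, and let $M=\lceil W/\kappa\rceil$. The set $\mathcal W$ consists of the vectors $tu$, where $t\in\{W/M,2W/M,\dots,W\}$ and $u$ is supported on one block with entries $\pm1/\sqrt b$.

**Assumption 1.** We have $f_0=0$, so $\pi_0$ is uniform. Also $\|\nabla f_\theta\|\le3/2$ and $\|\nabla^2f_\theta\|\le1/2$. Writing $\pi=\pi_\theta(1|x)$,
$$\psi_\theta=(y-\pi)\nabla f_\theta,\qquad\nabla^2\log\pi_\theta(y|x)=(y-\pi)\nabla^2f_\theta-\pi(1-\pi)\nabla f_\theta\nabla f_\theta^\top.$$
Hence $G\le3/2$ and $\beta\le1/2+9/16$.

**Assumption 2.** Fix $s$ and $\theta$. Let $u_j$ be the restriction of $s/\sqrt b$ to block $j$. Since $\langle s/\sqrt d,\nabla f_\theta(s)\rangle\ge1/2$,
$$\sum_{j=1}^k\langle u_j,\nabla f_\theta(s)\rangle\ge\frac{\sqrt k}2.$$
Some block $j$ therefore contributes at least $1/(2\sqrt k)$. So there is $t\in(0,W]$ with $\langle tu_j,\nabla f_\theta(s)\rangle=\tau$.

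Rounding $t$ up to the grid gives $w\in\mathcal W$ with $|w^\top\nabla f_\theta(s)-\tau|\le3\kappa/2$. Because $A^\theta(s,y)=(y-\pi)\tau$, we obtain $|A^\theta-w^\top\psi_\theta|\le3\kappa/2$ at context $s$. Both functions vanish at $\perp$.

**A good parameter must align with $s$.** On instance $s$, the gap of $\pi_\theta$ is $p\tau\,\pi_\theta(0|s)=6\alpha\,\pi_\theta(0|s)$. Let
$$E_s=\{\theta:f_\theta(s)\ge1/2\}=\Big\{\theta:\frac{\langle s,\theta\rangle}{\sqrt d}\ge\frac12\sqrt{1+\|\theta\|^2}\Big\}.$$
Outside $E_s$ we have $\pi_\theta(0|s)>1/(1+\sqrt e)>1/3$, so the gap exceeds $2\alpha$. An algorithm with expected gap at most $\alpha$ must therefore satisfy $\mathbb P_s[\hat\theta\in E_s]\ge1/2$.

On the other hand, fix $\theta$ and draw $s$ uniformly. Hoeffding's inequality shows that $\theta\in E_s$ with probability at most $e^{-d/8}$.

**Packing.** Let $\mathbb P_\perp$ be the output law when all $N$ users have context $\perp$. On instance $s$, Markov's inequality shows that at most $4Np$ users have context $s$, except with probability $1/4$. Group privacy gives
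$$\frac12\le\frac14+e^{4Np\epsilon}\,\mathbb P_\perp[\hat\theta\in E_s].$$
Averaging over $s$ yields $1/4\le e^{4Np\epsilon-d/8}$. For $d\ge23$ this implies $4Np\epsilon\ge d/16$. Finally $p=12\alpha\sqrt k/W$ and $d/\sqrt k=\sqrt{db}$, so
$$N\ge\frac{d}{64p\epsilon}=\frac{W\sqrt{db}}{768\,\alpha\epsilon}.$$
∎

### D.2 Proof of Theorem 3

**Construction.** Use the tabular softmax class $\pi_\theta(y|x)\propto e^{\theta_{x,y}}$ on $[S]\times[K]$, which has $G\le\sqrt2$ and $\beta\le1$. Let $\rho$ and $\mu$ be uniform, and put $\Delta=8\alpha\le1/4$.

For $z\in[K]^S$, a user with context $x$ has rewards
$$R(y)=\mathbf 1\big\{V_y\le\tfrac12+\Delta\mathbf 1\{y=z_x\}\big\},$$
where the $V_y$ are independent and uniform on $[0,1]$. Let $\mathcal W$ consist of the vectors $w_z=\Delta\sum_xe_{x,z_x}$. Then $A^\theta=w_z^\top\psi_\theta$ for every $\theta$.

**Reduction to one context.** The gap of $\hat\pi$ is $(\Delta/S)\sum_x(1-\hat\pi(z_x|x))$. Suppose its expectation is at most $\Delta/8$ for every $z$. By averaging, there are a context $x$ and values of the other coordinates of $z$ such that
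$$\frac1K\sum_y\mathbb E_y\,\hat\pi(y|x)\ge\frac78,$$
where the subscript $y$ denotes the instance with $z_x=y$.

Let the subscript $0$ denote the instance in which all actions at $x$ have mean $1/2$. There $K^{-1}\sum_y\mathbb E_0\hat\pi(y|x)=1/K\le1/2$. So the output laws satisfy
$$\frac1K\sum_y\mathrm{TV}(\mathbb P_0,\mathbb P_y)\ge\frac38. \tag{6}$$

**Statistical term.** Let $N_y$ count the users with context $x$ whose reward for $y$ is read. Then $\sum_y\mathbb E_0N_y\le2N/S$. The chain rule gives
$$\mathrm{KL}(\mathbb P_0\|\mathbb P_y)\le-\tfrac12\log(1-4\Delta^2)\,\mathbb E_0N_y\le3\Delta^2\,\mathbb E_0N_y.$$
By Pinsker's and Jensen's inequalities, the left side of (6) is at most $\sqrt{3\Delta^2N/(SK)}$. Hence $N=\Omega(SK/\alpha^2)$.

**Privacy term.** Couple instances $0$ and $y$ through the same contexts and uniform variables. They differ in $N\Delta/S$ users in expectation. Changing one user moves the output law by at most $e^\epsilon-1+\delta\le2(\epsilon+\delta)$ in total variation. By the triangle inequality, the left side of (6) is at most $2(\epsilon+\delta)N\Delta/S$. Hence $N=\Omega(S/(\alpha(\epsilon+\delta)))$. ∎

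### D.3 Proof of Corollary 4

The upper bound is Corollary 1 with accuracy $\alpha/2$ and $\zeta=\alpha/2$, since gaps never exceed $1$. For the lower bounds, unused coordinates can be added to reach dimension $d$.

For the term $P$, apply Theorem 2 with accuracy $2\alpha$ and
$$W=1,\qquad b=\lfloor H/2\rfloor,\qquad k=\min\{\lfloor d/b\rfloor,\lfloor(24\alpha)^{-2}\rfloor\},\qquad\kappa=\frac{\alpha}{5\sqrt C}.$$
Then $3\sqrt{C\alpha_{\mathsf{approx}}}\le\alpha$. If $c_1$ is large enough, then $kb\ge23$ and
$$\log(1+|\mathcal W|)\le b+O(\log(C/\alpha))\le H.$$
The theorem gives $N^*=\Omega(b\sqrt k/(\alpha\epsilon))=\Omega(P)$.

For the statistical term, apply Theorem 3 with
$$K=\min\{\lfloor C\rfloor,\lfloor2d/H\rfloor\}\ge2,\qquad S=\lfloor H/(4\log K)\rfloor.$$
Then $SK\le d$ and $\log(1+K^S)\le H$. For large $c_1$ and small $c_2$, we also have $S\ge1$ and $W\le1$. The theorem gives $N^*=\Omega(\min\{d,CH\}/(\alpha^2\log C))$. ∎

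## Appendix E Limitations

- DP-Distill enumerates exponentially large sets. The efficient method of Corollary 3 has a weaker rate.
- The algorithm takes $C$ as an input, and the privacy of Algorithm 2 requires that a user's own action is not published.
- When $d<CH$, the upper and lower bounds on the non-private term differ by a factor of up to $C$. That lower bound also uses noisy rewards.
- Theorem 2 is specific to pure DP. Approximate DP may allow a smaller cost when $d\gg H$.
- Like He and Zhou (2025), we work with contextual bandits. We make no claim about multi-step problems.
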